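# FedPop Revisited: A Frozen-Diffusion Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** `FedPop` trains personalised federated models by a stochastic approximation scheme driven by local Langevin chains. The known proof of its convergence theorem goes through a parameter-dependent Poisson equation and the ergodic theory of the discretised chains. We give a self-contained proof that needs neither. We freeze the server parameter over a short window and compare the path of each client directly with an exact Langevin diffusion. One entropy bound then controls both the discretisation error and the motion of the parameter. We recover the theorem with the same bias $O(\sqrt\gamma)$ and the same dependence on compression and partial participation, under fewer assumptions.

## 1 Introduction

In personalised federated learning (FL), clients share part of a model and adapt the rest to their own data. Kotelevskii et al. (2022), called *the source* below, treat the personal part as a random effect. Their algorithm `FedSOUL` fits the shared parameter by projected gradient steps, which the clients estimate with warm-started unadjusted Langevin chains. Their Theorem 1 bounds the error by a bias $C\gamma^\alpha$, where $\gamma$ is the Langevin step-size, plus a stochastic gradient term.

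The difficulty is that the chains are never at equilibrium: they are discretised, and their targets move in response to their own output. The source uses eight lemmata, five of which are proved by reference to De Bortoli et al. (2021). This route needs the invariant law of the discretised chain, its bias, and a mixing rate controlled uniformly in $\gamma$. It then solves a Poisson equation, proves that the solution is regular in the parameter, and bounds four error terms.

**Proposed Approach.** The theorem already tolerates an error of order $\sqrt\gamma$. A Langevin diffusion forgets its starting point to this accuracy in time $O(\log(e/\gamma))$, so we never look further back. On such a window, a client's path is a Langevin diffusion with a *fixed* parameter and a small error in its drift. Girsanov's theorem bounds the effect of this error, whatever its origin.

**Benefits.** The only invariant law in the proof is the posterior itself. Apart from basic facts on diffusions, we quote only Gaussian concentration and the entropy form of Girsanov's theorem. In particular, the mixing estimate is proved here. The argument also allows inactive clients to leave their chains untouched.

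**Outline and Contributions.** Section 2 sets up the problem, Section 3 states the theorem, and Section 4 discusses earlier work. The complete proof is in Section S1 of the supplement. Section S2, which that proof does not use, treats general Markov kernels.

## 2 Proposed Approach

**Problem Formulation.** Client $i\in[b]$ has data $\mathrm D_i$ and a random effect $z\in\mathbb R^d$. For $\theta\in\Theta$, write its posterior as $\pi^{(i)}_\theta(z)=p(z\mid \mathrm D_i,\theta)=\exp\{-U^{(i)}_\theta(z)\}$, and set

$$f_i(\theta)=-\log p(\theta)-b\log p(\mathrm D_i\mid\theta),\qquad H^{(i)}_\theta(z)=-\nabla\log p(\theta)-b\nabla_\theta\log p(\mathrm D_i,z\mid\theta).$$

The log-densities are continuously differentiable in $\theta$, and the Fisher identity $\nabla f_i(\theta)=\pi^{(i)}_\theta(H^{(i)}_\theta)$, on which the algorithm is built, holds. We seek a minimiser $\theta^\star$ of $f=b^{-1}\sum_i f_i$ over $\Theta$. Throughout, $\nabla U_\theta$ is the gradient in $z$.

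**Algorithm.** Fix $\theta_0\in\Theta$ and the initial states of the clients. In round $k\ge1$, each client in the active set $\mathsf A_k$ starts from its latest state $Z_k^{(i,0)}$ and computes, for $m\in[M]$,

$$Z_k^{(i,m)}=Z_k^{(i,m-1)}-\gamma\nabla U^{(i)}_{\theta_{k-1}}(Z_k^{(i,m-1)})+\sqrt{2\gamma}\,\xi_k^{(i,m)},\tag{1}$$

where the $\xi_k^{(i,m)}$ are independent standard Gaussian vectors. It forms $\bar H_k^{(i)}=M^{-1}\sum_m H^{(i)}_{\theta_{k-1}}(Z_k^{(i,m)})$. Compressing one block of this vector, with or without the prior term, gives $G_k^{(i)}$. The server sets

$$\theta_k=\Pi_\Theta(\theta_{k-1}-\eta_kG_k),\qquad G_k=\sum_{i\in\mathsf A_k}w_k^{(i)}G_k^{(i)}.\tag{2}$$

**Two Versions.** Let $p$ be the participation probability. The source contains two versions of this scheme, and we treat them together.

- **(a)** In its Algorithm 1, $w_k^{(i)}=1/|\mathsf A_k|$ and inactive clients do nothing. We take $G_k=0$ if $\mathsf A_k$ is empty. Put $q=1-(1-p)^b$ and $r=p$.
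- **(b)** In the recursion analysed by its proof, $w_k^{(i)}=1/(bp)$ and every client runs (1) in every round. Put $q=r=1$.

Thus $r$ is the probability that a client runs its chain in a given round. Set $w_k^{(i)}=0$ for $i\notin\mathsf A_k$, and $w_k=\sum_iw_k^{(i)}$.

## 3 Theoretical Guarantees

**Non-Asymptotic Convergence Bounds.** We use the assumptions of the source.

**H1.** $\Theta$ is closed, convex and contained in $\mathrm B(0,R_\Theta)$.

**H2.** Each $f_i$ is convex and $\mathrm C^1$ near $\Theta$, and $\nabla f_i$ is $L_f$-Lipschitz on $\Theta$.

**H3.** The compression operators $\mathscr C_k$ are independent. For some $\omega\ge1$ and all $v$, they satisfy $\mathbb E\,\mathscr C_k(v)=v$ and $\mathbb E\|\mathscr C_k(v)-v\|^2\le\omega\|v\|^2$.

**H4.** The events $\{i\in\mathsf A_k\}$ are independent and have probability $p\in(0,1]$.

**H5.** There are $\mathtt m_1,\mathtt m_2>0$ and $\mathtt L,L_U,\mathtt c,R\ge0$ such that each $U=U^{(i)}$ is continuous and satisfies the following, where $W(z)=\exp\{\mathtt m_1\sqrt{1+\|z\|^2}/8\}$.

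1. $\nabla U_\theta$ is $\mathtt L$-Lipschitz, and $\sup_{\theta\in\Theta}\|\nabla U_\theta(0)\|<\infty$.
2. $\langle\nabla U_\theta(z),z\rangle\ge\mathtt m_1\|z\|\mathbf 1\{\|z\|\ge R\}+\mathtt m_2\|\nabla U_\theta(z)\|^2-\mathtt c$.
3. $\|\nabla U_\theta(z)-\nabla U_{\theta'}(z)\|\le L_U\|\theta-\theta'\|W(z)$.

H5 is assumption A8 of the source, with $W=V^{1/2}$ and the misprint $\|\theta_2-\theta_1\|$ in its first item corrected. Participation, compression and Langevin noise are mutually independent. Hence, in both versions,

$$\mathbb E\,w_k^{(i)}=q/b,\qquad \mathbb E\,w_k^2\le q/p.\tag{3}$$

Let $\mathbb E_{\mathscr C}$ average over the compressions of round $k$ only. Since $\nabla\log p(\theta)$ is bounded on $\Theta$, H3 gives

$$\mathbb E_{\mathscr C}\,G_k^{(i)}=\bar H_k^{(i)},\qquad\mathbb E_{\mathscr C}\|G_k^{(i)}\|^2\le C\omega\,(1+\|\bar H_k^{(i)}\|^2).\tag{4}$$

The proof in the source also uses its assumption A5 and the bound $\|H^{(i)}_\theta\|\le V^{1/4}$. These imply the next condition, which we need only to make one constant explicit and to cover degenerate sets $\Theta$.

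**H6.** For some $L_H$, we have $\|H^{(i)}_\theta\|\le L_HW$ and $\|H^{(i)}_\theta-H^{(i)}_{\theta'}\|\le L_H\|\theta-\theta'\|W$.

**Theorem 1.** *Assume H1–H5, and that $\Theta$ has non-empty interior or H6 holds. Let $0<\gamma\le\bar\gamma=\min\{1,2\mathtt m_2\}$ and $\eta_k>0$, and put $\bar\theta_K=\sum_{k=1}^K\eta_k\theta_k/\sum_{k=1}^K\eta_k$. Then, for every $K\ge1$,*

$$\mathbb E[f(\bar\theta_K)-f(\theta^\star)]\le\mathbb E\left[\frac{\sum_{k=1}^K\eta_k\{f(\theta_k)-f(\theta^\star)\}}{\sum_{k=1}^K\eta_k}\right]\le C\sqrt\gamma+\frac{E_K}{\sum_{k=1}^K\eta_k},$$

*where*

$$E_K=\frac{3R_\Theta^2}{q}+C\Big(\frac\omega p+\frac{c_\gamma}{r}\Big)\sum_{k=1}^K\eta_k^2 .$$

*The constant $C$ depends only on the model and the initial states, and not on $\gamma,\omega,p,M,K$ or $(\eta_k)$. The constant $c_\gamma$ depends only on $\gamma$ and the model. Under H6, one may take $c_\gamma=\gamma^{-3/2}$.*

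For version (b), this is Theorem 1 of the source, with the exponent $\alpha=1/2$ of its supplement. The coefficient $\omega/p+\gamma^{-3/2}$ has the same order as in the formulas given there. The restriction $\eta_k\le1/L_f$ and the terms in $|\eta_k-\eta_{k-1}|$ have disappeared.

For version (a), the bound is still linear in $(\omega/p)\sum_k\eta_k^2$, because $1/r\le\omega/p$. The factor $1/q$ accounts for rounds with no active client.

## 4 Related Works

**Poisson Equation.** The source follows De Bortoli et al. (2021) and Atchadé et al. (2017), in the tradition of Benveniste et al. (1990). Later work on biased or parameter-dependent chains uses the same tool (Gruffaz et al., 2024; Paul and Bhatnagar, 2026). Carè et al. (2019) study the regularity of the solution in the parameter.

**Mixing Windows.** Looking back by one mixing time is a known device (Duchi et al., 2012). Zou et al. (2019) combine it with an auxiliary chain whose parameter is frozen. The closest work we know is Che et al. (2024), which avoids the Poisson equation on unbounded spaces. It takes the ergodicity of the simulated kernel, and its regularity in $\theta$, as hypotheses. Applying it here would therefore still require the theory of the discretised chain. Our comparison process is the exact diffusion, which removes that layer as well; see Table 1.

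*Table 1: Ingredients needed by each route.*

| Route | Poisson equation | Invariant law, mixing and bias of the discretised chain | Regularity of its kernel in $\theta$ |
|---|---|---|---|
| Source | yes | yes | yes |
| Frozen chain | no | yes | yes |
| Frozen diffusion (this paper) | no | no | no |

**Langevin Dynamics.** Our individual tools are borrowed.

- The Girsanov comparison of an Euler scheme with its diffusion follows Dalalyan (2017) and Durmus and Moulines (2017). The latter also use the exponential weight and the splitting of time into blocks.
- The telescoping sum is standard in perturbation theory (Rudolf and Schweizer, 2018).
- Lemma S2 is the argument of Hairer and Mattingly (2011), combined with a coupling by change of measure in the spirit of Arnaudon et al. (2006).

What we add is to apply the comparison to the adaptive path itself, so that one estimate covers both sources of error.

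## 5 Conclusion

The guarantee for `FedSOUL` follows from the usual projected gradient inequality and one comparison with a frozen diffusion. As in the source, the result concerns convex objectives and warm-started chains, and the mixing constants are not evaluated.

---

# SUPPLEMENTARY MATERIAL

**Notations and conventions.** The constant $C$ is as in Theorem 1 and may change from line to line. We drop the index $i$ when a client is fixed. For a signed measure $\mu$, put $\|\mu\|_W=\int W\,\mathrm d|\mu|$. We write $\mathbb E_{\mathsf A}$ for expectation given all the active sets, and $\|Y\|_2=(\mathbb E_{\mathsf A}\|Y\|^2)^{1/2}$.

## S1 Theoretical analysis of `FedSOUL`

### S1.1 Preliminaries

Let $P_\theta(x,\cdot)$ be the law at time $1$ of the diffusion $\mathrm dY_t=-\nabla U_\theta(Y_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t$ started at $x$. The drift is Lipschitz, so $Y$ is a measurable function of $(x,B)$, is the limit in law of its Euler schemes, and leaves $\pi_\theta$ invariant. We quote two further facts.

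- *Gaussian concentration* (Boucheron et al., 2013, Theorem 5.5). If $\xi$ is a standard Gaussian vector and $F$ is $L_F$-Lipschitz, then $\mathbb E e^{F(\xi)}\le e^{\mathbb EF(\xi)+L_F^2/2}$.
- *Girsanov's entropy bound* (Lehec, 2013, Proposition 1). If $B$ is a Brownian motion for some filtration and $v$ is progressively measurable, then the law of $B+\int_0^\cdot v_t\,\mathrm dt$ on $[0,1]$ has relative entropy at most $\frac12\mathbb E\int_0^1\|v_t\|^2\mathrm dt$ with respect to Wiener measure.

Suppose that $X_0=x$ and $\mathrm dX_t=\{-\nabla U_\theta(X_t)+e_t\}\,\mathrm dt+\sqrt2\,\mathrm dB_t$. Then $X$ is the same function of $B+2^{-1/2}\int_0^\cdot e_t\,\mathrm dt$ as $Y$ is of $B$. Measurable maps do not increase relative entropy, so

$$\mathrm{KL}\big(\mathrm{Law}(X_1)\,\big|\,P_\theta(x,\cdot)\big)\le\frac14\,\mathbb E\int_0^1\|e_t\|^2\,\mathrm dt.\tag{S1}$$

We use entropy through the Bretagnolle–Huber and weighted Pinsker inequalities:

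$$(\mu\wedge\nu)(\mathbb R^d)\ge\tfrac12e^{-\mathrm{KL}(\mu|\nu)},\qquad\|\mu-\nu\|_W^2\le2\,(\mu+\nu)(W^2)\,\mathrm{KL}(\mu|\nu).\tag{S2}$$

To check them, identify $\mu,\nu$ with densities. Jensen's inequality gives $\int\sqrt{\mu\nu}\ge e^{-\mathrm{KL}/2}$, and hence $\int(\sqrt\mu-\sqrt\nu)^2\le\mathrm{KL}$. Now apply Cauchy–Schwarz to $\sqrt{\mu\wedge\nu}\cdot\sqrt{\mu\vee\nu}$ and to $|\sqrt\mu-\sqrt\nu|\cdot W(\sqrt\mu+\sqrt\nu)$.

### S1.2 Stochastic Approximation Framework

Condition on the active sets and fix a client. Give it a clock that advances by $\gamma$ at each of its Langevin steps. Let $t_j$ be the reading at the end of round $j$, with $t_0=0$. These times are now deterministic. The parameter in use at time $t$ is $\vartheta_t=\theta_{\max\{j:\,t_j\le t\}}$.

Realise the client's Gaussian vectors as normalised increments of a Brownian motion $B$. With $\underline t=\gamma\lfloor t/\gamma\rfloor$, its chain is interpolated by

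$$\mathrm dX_t=-\nabla U_{\vartheta_t}(X_{\underline t})\,\mathrm dt+\sqrt2\,\mathrm dB_t.$$

Let $\mathcal G_t$ be generated by $(B_u)_{u\le t}$, all compression operators, and all the noise of the other clients. Then $B$ is a $(\mathcal G_t)$-Brownian motion, $X$ is adapted, and $\vartheta_t$ is $\mathcal G_{\underline t}$-measurable.

The bias enters the analysis only through the scalar function

$$g_\theta(z)=\langle\theta-\theta^\star,H_\theta(z)-\nabla f_i(\theta)\rangle,\qquad\text{which satisfies }\pi_\theta(g_\theta)=0.$$

The window has length $T=\lceil\log(e/\gamma)/\log(1/\rho)\rceil$, where $\rho$ is the mixing rate of Lemma S2. For $0\le j<k$, put $\chi_{j,k}=\mathbf 1\{t_{k-1}-t_j<T\}$. The motion of the parameter within the window will be bounded in terms of

$$D_k=\sum_{j=1}^{k-1}\chi_{j,k}\eta_jw_j+\Big(\omega\sum_{j=1}^{k-1}\chi_{j,k}\eta_j^2w_j^2\Big)^{1/2}.$$

### S1.3 Main Result

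Lemma S4 below proves the following two estimates, in which $\Lambda_\gamma\ge1$ is the constant of Lemma S3:

$$\|G_k\|_2\le C\sqrt\omega\,w_k,\tag{S3}$$

$$\big|\mathbb E_{\mathsf A}\,g_{\theta_{k-1}}(Z_k^{(m)})\big|\le C\big(\sqrt\gamma+\chi_{0,k}+\Lambda_\gamma D_k\big)\quad\text{for each client in }\mathsf A_k\text{ and }m\in[M].\tag{S4}$$

**Proof of Theorem 1.** The first inequality is Jensen's. Put $S_K=\sum_{k=1}^K\eta_k^2$. Since the projection is non-expansive,

$$2\eta_k\langle\theta_{k-1}-\theta^\star,G_k\rangle\le\|\theta_{k-1}-\theta^\star\|^2-\|\theta_k-\theta^\star\|^2+\eta_k^2\|G_k\|^2.$$

The set $\mathsf A_k$ is independent of $\theta_{k-1}$. Hence (3), (4) and convexity give

$$\mathbb E\langle\theta_{k-1}-\theta^\star,G_k\rangle\ge q\,\mathbb E[f(\theta_{k-1})-f(\theta^\star)]+q\,\delta_k,\qquad\delta_k=\frac1{qM}\,\mathbb E\sum_{i\in\mathsf A_k}\sum_{m=1}^Mw_k^{(i)}g^{(i)}_{\theta_{k-1}}(Z_k^{(i,m)}).$$

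By (3) and (S3), $\mathbb E\|G_k\|^2\le Cq\omega/p$. Also $f(\theta_k)\le f(\theta_{k-1})+C\eta_k\|G_k\|$, because $\nabla f$ is bounded on $\Theta$. Summing over $k$ yields

$$\sum_{k=1}^K\eta_k\,\mathbb E[f(\theta_k)-f(\theta^\star)]\le\frac{2R_\Theta^2}q+C\,\frac\omega p\,S_K-\sum_{k=1}^K\eta_k\delta_k.\tag{S5}$$

It remains to average (S4) over the active sets. Put $\tau=\lceil T/(M\gamma)\rceil$ and $\zeta_n=\mathbb P(\mathrm{Bin}(n,r)<\tau)$. Then $\mathbb E\chi_{j,k}=\zeta_{k-1-j}$. The sum $\ell=\sum_{n\ge0}\zeta_n$ is the mean waiting time for $\tau$ successes, so $\ell=\tau/r$.

Set $\sigma_k^2=\sum_{j=1}^{k-1}\zeta_{k-1-j}\eta_j^2$, and note that $\sum_{k\le K}\sigma_k^2\le\ell S_K$. The variables $w_j$ and $\chi_{j,k}$ depend on disjoint sets of rounds. Thus (3), Cauchy–Schwarz and Jensen's inequality give $\mathbb ED_k\le(\sqrt\ell+\sqrt{\omega/p})\,\sigma_k$.

Since $w_k^{(i)}$ is independent of $(\chi_{0,k},D_k)$, (S4) implies $|\delta_k|\le C(\sqrt\gamma+\zeta_{k-1}+\Lambda_\gamma\mathbb ED_k)$. By Cauchy–Schwarz and then Young's inequality,

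$$\begin{aligned}\sum_{k=1}^K\eta_k|\delta_k|&\le C\sqrt\gamma\sum_{k=1}^K\eta_k+C\sqrt{\ell S_K}+C\Lambda_\gamma\big(\ell+\sqrt{\ell\omega/p}\big)S_K\\&\le C\sqrt\gamma\sum_{k=1}^K\eta_k+R_\Theta^2+C\big(\omega/p+\Lambda_\gamma^2\ell\big)S_K.\end{aligned}$$

Insert this in (S5). As $\ell\le C\log(e/\gamma)/(r\gamma)$, the theorem holds with $c_\gamma=\Lambda_\gamma^2\gamma^{-1}\log(e/\gamma)$. Under H6 we have $\Lambda_\gamma=C\gamma^{-1/5}$, so this is at most $C\gamma^{-3/2}$. ∎

### S1.4 Supporting Lemmata

The assumptions of Theorem 1 are in force. We first bound moments.

**Lemma S1.** *There are $\lambda\in(0,1)$ and $c_0>0$ such that, for all $a\in[1,7]$, $\theta\in\Theta$ and $t\ge0$,*

$$\mathbb E_{\mathsf A}W^a(X_t)\le W^a(X_0)+c_0,\qquad P_\theta W^a\le\lambda W^a+c_0,\qquad\pi_\theta(W)\le c_0.$$

*Proof.* Put $N(z)=\sqrt{1+\|z\|^2}$ and $s=a\mathtt m_1/8$, so that $W^a=e^{sN}$. Consider one Euler step $Y=z-h\nabla U_\theta(z)+\sqrt{2h}\,\xi$ with $h\le\bar\gamma$. By H5(2) and $h\le2\mathtt m_2$,

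$$\mathbb EN(Y)^2\le N(z)^2-2h\{\mathtt m_1N(z)-c_1\},\qquad c_1=\mathtt c+d+\mathtt m_1(1+R).$$

Since $2N(z)N(Y)\le N(z)^2+N(Y)^2$, we get $\mathbb EN(Y)\le N(z)-h\mathtt m_1+hc_1/N(z)$. The function $N$ is $1$-Lipschitz, so Gaussian concentration gives

$$\mathbb EW^a(Y)\le W^a(z)\exp\big\{hs\big(s-\mathtt m_1+c_1/N(z)\big)\big\}.$$

If $N(z)\ge16c_1/\mathtt m_1$, the exponent is at most $-\kappa h$, where $\kappa=\mathtt m_1^2/128$. Otherwise $W^a(z)$ is bounded and the exponential is at most $e^{-\kappa h}+Ch$. In both cases, for a suitable $c_0$,

$$\mathbb EW^a(Y)-c_0\le e^{-\kappa h}\{W^a(z)-c_0\}.$$

This holds for every $\theta$, so iterating it along $X$ proves the first claim.

Now iterate it with $\theta$ fixed and let $h\to0$. Fatou's lemma gives $P_\theta^nW^a\le\lambda^nW^a+c_0$ with $\lambda=e^{-\kappa}$. By invariance, $\pi_\theta(W\wedge u)\le\pi_\theta((\lambda^nW+c_0)\wedge u)$ for every $u>0$. Let $n\to\infty$ and then $u\to\infty$. ∎

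The next lemma is the only mixing estimate we need. It does not involve $\gamma$.

**Lemma S2.** *There is $\rho\in(0,1)$ such that $\|P_\theta^n(x,\cdot)-\pi_\theta\|_W\le C\rho^nW(x)$ for all $\theta$, $x$ and $n$.*

*Proof.* Fix $x,y$ and put $S=W(x)+W(y)$. Let $Y$ be the diffusion started at $y$. The process $Y_t+(1-t)(x-y)$ starts at $x$, ends at $Y_1$, and has drift error $\|e_t\|\le(1+\mathtt L)\|x-y\|$.

On the bounded set where $S\le8c_0/(1-\lambda)$, (S1) and (S2) therefore show that $P_\theta(x,\cdot)\wedge P_\theta(y,\cdot)$ has mass at least some $\varepsilon\in(0,1)$, uniformly in $\theta$. Put $c_2=2c_0/\varepsilon$ and $\tilde W=W+c_2$. By Lemma S1,

$$\|P_\theta(x,\cdot)-P_\theta(y,\cdot)\|_{\tilde W}\le\begin{cases}\lambda S+2c_0+2c_2(1-\varepsilon)&\text{if }S\le8c_0/(1-\lambda),\\ \lambda S+2c_0+2c_2&\text{otherwise.}\end{cases}$$

In each case the right side is at most

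$$\tfrac{1+\lambda}2\,S+2c_2-2c_0\le\rho\,\{\tilde W(x)+\tilde W(y)\},\qquad\rho=\max\big\{\tfrac{1+\lambda}2,\,1-\tfrac\varepsilon2\big\}.$$

For probability measures $\mu\ne\nu$, integrate this bound against $(\mu-\nu)^+(\mathrm dx)\,(\mu-\nu)^-(\mathrm dy)/(\mu-\nu)^+(\mathbb R^d)$. This gives $\|\mu P_\theta-\nu P_\theta\|_{\tilde W}\le\rho\|\mu-\nu\|_{\tilde W}$. Iterate from the point mass at $x$ and from $\pi_\theta$, and use $\pi_\theta(W)\le c_0$. ∎

We now bound the cost of changing the parameter.

**Lemma S3.** *We have $\|H_\theta\|+|g_\theta|\le CW$. Moreover, there is $\Lambda_\gamma\ge1$, depending only on $\gamma$ and the model, such that*

$$|g_\theta-g_{\theta'}|+\|\nabla U_\theta-\nabla U_{\theta'}\|\le\Lambda_\gamma\|\theta-\theta'\|+C\sqrt\gamma\,W^{7/2}.\tag{S6}$$

*Under H6, one may take $\Lambda_\gamma=C\gamma^{-1/5}$.*

*Proof.* Assume H6. The first claim is immediate, and the left side of (S6) is at most $C\|\theta-\theta'\|W$. Distinguishing whether $W\le\gamma^{-1/5}$ shows that $W\le\gamma^{-1/5}+\sqrt\gamma\,W^{7/2}$. Since $\Theta$ is bounded, (S6) follows.

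Assume instead that $\Theta$ has non-empty interior. We have $H_\theta(z)-H_\theta(z')=b\nabla_\theta\{U_\theta(z)-U_\theta(z')\}$. By H5(3), its norm is at most $bL_U$ times the integral of $W$ along the segment $[z',z]$. This holds for interior $\theta$, and on all of $\Theta$ by continuity.

It follows that $H$ is jointly continuous. Since $W(z)$ is comparable to $e^{\mathtt m_1\|z\|/8}$, it also follows that $\|H_\theta(z)-H_\theta(0)\|\le CW(z)$. Integrating against $\pi_\theta$ gives $\|\nabla f_i(\theta)-H_\theta(0)\|\le C$, which proves the first claim.

The left side of (S6) is thus at most $CW$, which suffices where $W>\gamma^{-1/5}$. On the compact set $\Theta\times\{W\le\gamma^{-1/5}\}$, the function $g$ is bounded and uniformly continuous. So $|g_\theta-g_{\theta'}|\le\sqrt\gamma+\Lambda\|\theta-\theta'\|$ there, for some finite $\Lambda$. On the same set, H5(3) handles $\nabla U$. ∎

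The last lemma is the comparison with the frozen diffusion.

**Lemma S4.** *The estimates (S3) and (S4) hold.*

*Proof.* Lemmata S1 and S3 give $\|\bar H_k^{(i)}\|_2\le C$ for every active client. By (4) and Minkowski's inequality, we obtain (S3) and also $\|\mathbb E_{\mathscr C}G_k\|_2\le Cw_k$.

If $\chi_{0,k}=1$, then (S4) follows from $|g_\theta|\le CW$ and Lemma S1. Otherwise put $t=t_{k-1}+m\gamma$ and $s=t-T>0$, so that $Z_k^{(m)}=X_t$. We freeze the parameter at the $\mathcal G_s$-measurable value $\theta=\vartheta_s=\theta_l$, where $l=\max\{j:t_j\le s\}<k$.

*Step 1: the parameter moves little.* On $[s,t)$, the process $\vartheta$ runs through some of $\theta_l,\dots,\theta_{k-1}$. For $l<j<k$ we have $t_j>s$, and so $\chi_{j,k}=1$.

Put $x_j=\|\theta_j-\theta\|_2$. Expand $\|\theta_j-\theta\|^2\le\|\theta_{j-1}-\theta-\eta_jG_j\|^2$ and average over the compression first. This gives

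$$x_j^2\le x_{j-1}^2+C\eta_jw_j\,x_{j-1}+C\omega\eta_j^2w_j^2,\qquad l<j<k.$$

Summing from $x_l=0$ shows that $x=\max_{l\le j<k}x_j$ satisfies $x^2\le CD_kx+CD_k^2$. Hence $x\le CD_k$. Write $\Delta=\sqrt\gamma+\Lambda_\gamma D_k$. By (S6) and Lemma S1,

$$\mathbb E_{\mathsf A}|g_{\theta_{k-1}}(X_t)-g_\theta(X_t)|\le C\Delta.\tag{S7}$$

*Step 2: the drift error is small.* On $[s,t)$ we have

$$\mathrm dX_u=\{-\nabla U_\theta(X_u)+e_u\}\,\mathrm du+\sqrt2\,\mathrm dB_u,\qquad e_u=\nabla U_\theta(X_u)-\nabla U_{\vartheta_u}(X_{\underline u}).$$

H5(1) gives $\|\nabla U_{\vartheta_u}\|\le CW$, so $\|X_u-X_{\underline u}\|_2\le C\gamma+\sqrt{2\gamma d}$. By H5(1), (S6) and Lemma S1,

$$\|e_u\|_2\le\mathtt L\|X_u-X_{\underline u}\|_2+\Lambda_\gamma x+C\sqrt\gamma\,\|W^{7/2}(X_{\underline u})\|_2\le C\Delta.$$

*Step 3: comparison.* Put $h_n=P_\theta^ng_\theta$. Since $\pi_\theta(g_\theta)=0$, Lemma S2 gives $|h_n|\le C\rho^nW$. Telescoping over unit time intervals,

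$$g_\theta(X_t)=h_T(X_s)+\sum_{n=0}^{T-1}\big\{h_n(X_{t-n})-P_\theta h_n(X_{t-n-1})\big\}.$$

The first term satisfies $\mathbb E_{\mathsf A}|h_T(X_s)|\le C\rho^T\le C\gamma$.

For the $n$-th summand, condition on $\mathcal G_{t-n-1}$, which fixes $\theta$. Let $\mu$ be the conditional law of $X_{t-n}$, and let $\nu=P_\theta(X_{t-n-1},\cdot)$. By (S1) and Step 2, $\mathbb E_{\mathsf A}\mathrm{KL}(\mu|\nu)\le C\Delta^2$. By Lemma S1, $\mathbb E_{\mathsf A}(\mu+\nu)(W^2)\le C$. Hence (S2) and Cauchy–Schwarz give

$$\big|\mathbb E_{\mathsf A}(\mu-\nu)(h_n)\big|\le C\rho^n\,\mathbb E_{\mathsf A}\|\mu-\nu\|_W\le C\rho^n\Delta.$$

Summing over $n$ yields $|\mathbb E_{\mathsf A}\,g_\theta(X_t)|\le C\Delta$. Together with (S7), this proves (S4). ∎

The proof of Theorem 1 is now complete.

## S2 Extension to `FedSOUK`

The source deduces its Theorem 1 from a bound for abstract kernels, which Section S1 bypasses. For completeness, we derive such a bound from (S5). There is no diffusion to compare with, so here we do use the classical Poisson equation. Applying it to the scalar $g_\theta$, with the solution normalised at the origin, keeps the argument short.

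### S2.1 Assumptions

Consider version (b) under H1–H4. In round $k$, replace (1) by $M$ steps of a kernel $Q_{\gamma_{k-1},\theta_{k-1}}$, where $(\gamma_k)$ is non-increasing in a fixed interval $(0,\bar\gamma]$. Suppose that $Q_{\gamma,\theta}$ has an invariant law $\pi_{\gamma,\theta}$.

The hypotheses of the source's general theorem provide $V\ge1$, $\rho\in(0,1)$ and functions $\Psi,\Gamma_1,\Gamma_2$ such that, for each client and $\gamma'\le\gamma$,

$$\|H_\theta\|\le V^{1/4},\qquad\|H_\theta-H_{\theta'}\|\le C\|\theta-\theta'\|V^{1/2},\qquad\mathbb EV(Z_k^{(m)})+\pi_{\gamma,\theta}(V)\le C,$$

$$\|Q^n_{\gamma,\theta}(z,\cdot)-\pi_{\gamma,\theta}\|_V\le C\rho^{n\gamma}V(z),\qquad\|\pi_{\gamma,\theta}-\pi_\theta\|_{V^{1/2}}\le\Psi(\gamma),$$

$$\|Q_{\gamma,\theta}(z,\cdot)-Q_{\gamma',\theta'}(z,\cdot)\|_{V^{1/4}}\le\{\Gamma_1(\gamma,\gamma')+\Gamma_2(\gamma,\gamma')\|\theta-\theta'\|\}V^{1/2}(z).$$

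### S2.2 Result

**Proposition S5.** *With $\Gamma_1,\Gamma_2$ evaluated at $(\gamma_{k-1},\gamma_k)$,*

$$\begin{aligned}\sum_{k=1}^K\eta_k\,\mathbb E[f(\theta_k)-f(\theta^\star)]\le{}&2R_\Theta^2+C\sum_{k=1}^K\Big\{\frac\omega p\eta_k^2+\eta_k\Psi(\gamma_{k-1})\Big\}+C\Big\{\frac{\eta_1}{\gamma_0}+\frac{\eta_K}{\gamma_{K-1}}\Big\}\\&+C\sum_{k=1}^{K-1}\Big\{\frac{|\eta_{k+1}-\eta_k|}{\gamma_k}+\frac{\eta_k\Gamma_1+\sqrt\omega\,\eta_k^2(\Gamma_2+\gamma_k)}{\gamma_k^2}\Big\}.\end{aligned}$$

Up to constants and boundary terms, this is the source's general bound, except for the factor $\sqrt\omega$. That factor bounds the length of a compressed step. The source imports the corresponding estimate from a setting without compression, and for general kernels we do not claim the bound without it.

*Proof.* The moment assumptions give $\mathbb E\|G_k\|^2\le C\omega/p$, so (S5) holds. Fix a client, and write $Q_k,\pi_k,g_k$ for $Q_{\gamma_k,\theta_k},\pi_{\gamma_k,\theta_k},g_{\theta_k}$. Define

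$$\mathcal R_kh(z)=\sum_{n\ge0}\{Q_k^nh(z)-Q_k^nh(0)\}.$$

If $|h|\le V^a$ with $a\in\{1/4,1/2\}$, then ergodicity and Hölder's inequality give $|\mathcal R_kh|\le C\gamma_k^{-1}V^a$. The operator $\mathcal R_k$ annihilates constants. By telescoping, $(I-Q_k)\mathcal R_kh=h-\pi_k(h)$ and $\mathcal R_k(I-Q_k)h=h-h(0)$. Therefore $u_k=\mathcal R_kg_k$ satisfies

$$u_k-u_{k-1}=\mathcal R_k\{g_k-g_{k-1}+(Q_k-Q_{k-1})u_{k-1}\}.$$

For $v_k=u_k-g_k$, it follows that

$$|v_k|\le C\gamma_k^{-1}V^{1/4},\qquad|v_k-v_{k-1}|\le C\gamma_k^{-2}\{\Gamma_1+(\Gamma_2+\gamma_k)\|\theta_k-\theta_{k-1}\|\}V^{1/2}.$$

The functions $v_k$ and $Q_ku_k$ differ by a constant. The Markov property and the warm start then give

$$\sum_{m=1}^M\mathbb E\big[g_{k-1}(Z_k^{(m)})-\pi_{k-1}(g_{k-1})\big]=\mathbb E\big[v_{k-1}(Z_k^{(0)})-v_{k-1}(Z_{k+1}^{(0)})\big],$$

where $|\pi_{k-1}(g_{k-1})|\le C\Psi(\gamma_{k-1})$. Multiply by $\eta_k$ and sum by parts. This leaves two boundary terms and, for $1\le k<K$, the expectations of

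$$\{(\eta_{k+1}-\eta_k)v_k+\eta_k(v_k-v_{k-1})\}(Z_{k+1}^{(0)}).$$

These are bounded as stated, because (4) and Cauchy–Schwarz give $\mathbb E[\|\theta_k-\theta_{k-1}\|V^{1/2}(Z_{k+1}^{(0)})]\le C\sqrt\omega\,\eta_k$.

Finally, in version (b) the set $\mathsf A_k$ is independent of $\theta_{k-1}$ and the samples of round $k$. So $\delta_k$ is the average of $\mathbb E\,g_{k-1}(Z_k^{(m)})$ over the clients and over $m$, and (S5) concludes the proof. ∎
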